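# Mathematical programs with geometric constraints in Banach spaces: Fritz John multipliers with the exact signs of the constraint violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a locally Lipschitzian function over a closed subset of a Banach space, subject to the constraint that a locally Lipschitzian mapping takes its value in a closed subset of a finite dimensional space. At a local minimizer, the enhanced Fritz John condition of Guo, Ye and Zhang provides a multiplier and, if this multiplier is nonzero, a cost-improving sequence that violates every constraint with a nonzero multiplier. We prove that the two can be chosen so that, in addition, every constraint with a zero multiplier holds exactly along the sequence. More generally, the multiplier and the constraint residuals have the same sign, zero included, under any prescribed finite family of linear functionals. No constraint qualification is needed. If the least exact penalty parameter is finite, the multiplier can be taken to be a Karush-Kuhn-Tucker multiplier with norm arbitrarily close to that parameter. An example shows that neither an infinite family nor equality of the two numbers is possible in general. For nonlinear semidefinite programs we obtain a multiplier whose rank, if positive, is the number of positive eigenvalues of the constraint matrix along an improving sequence. We also derive a local error bound under a condition strictly weaker than quasinormality.

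**Key Words.** mathematical program with geometric constraints, enhanced Fritz John condition, complementarity violation, semidefinite program, error bound, exact penalty, sensitivity.

**2020 Mathematics Subject Classification.** 49J52, 90C30, 90C31, 90C46.

## 1 Introduction

Throughout, $\mathbb X$ is a real Banach space and $\mathbb Y$ is a real Hilbert space of finite dimension $m\ge1$ with an orthonormal basis $\mathcal E=\{e_1,\dots,e_m\}$. We consider the problem

$$\text{(MPGC)}\qquad \min_{x\in\Omega}\ f(x)\quad\text{s.t.}\quad F(x)\in\Lambda .$$

The sets $\Omega\subseteq\mathbb X$ and $\Lambda\subseteq\mathbb Y$ are nonempty and closed, and $f:\mathbb X\to\mathbb R$ and $F:\mathbb X\to\mathbb Y$ are Lipschitzian near the reference point $x^*$. The choice $F=(h,g)$, $\Lambda=\{0\}^p\times\mathbb R^q_-$ gives the nonlinear program

$$\text{(NLP)}\qquad \min_{x\in\Omega}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0 .$$

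The Fritz John (FJ) condition attaches to a local minimizer $x^*$ of (NLP) a nonzero triple $(r,\lambda,\mu)$ for which the Lagrangian is stationary. Enhanced FJ conditions, which go back to Hestenes [14], also say what the multipliers mean. If $(\lambda,\mu)\ne0$, they provide points $x^k\to x^*$ in $\Omega$ with $f(x^k)<f(x^*)$ and

$$\lambda_i\neq0\ \Longrightarrow\ \lambda_ih_i(x^k)>0,\qquad \mu_j>0\ \Longrightarrow\ g_j(x^k)>0. \tag{1.1}$$

For smooth data in $\mathbb R^n$, Bertsekas and Ozdaglar [7] also controlled the constraints with zero multipliers:

$$\lambda_i=0\ \Longrightarrow\ h_i(x^k)=o(w_k),\qquad \mu_j=0\ \Longrightarrow\ g_j^+(x^k)=o(w_k), \tag{1.2}$$

where $w_k$ is the smallest of the violations in (1.1). They called Karush-Kuhn-Tucker (KKT) multipliers with these properties informative. The multiplier of least norm is informative and measures the best rate of cost improvement in convex programs [8], and in smooth programs whose abstract set has a convex tangent cone [6, 7]. Enhanced KKT multipliers of smooth programs were revisited in [3], and (1.2) is the basis of the relaxed quasinormality of [2].

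Ye and Zhang [22] extended (1.1) to Lipschitzian data. Guo, Ye and Zhang [13, Theorem 3.1] then treated (MPGC) in Banach spaces. They obtained an FJ pair $(r,\eta^*)$ and, when $\eta^*\neq0$, improving points $x^k\in\Omega$ and points $y^k\in\Lambda$ such that

$$\langle\eta^*,e_i\rangle\ne0\ \Longrightarrow\ \langle\eta^*,e_i\rangle\langle F(x^k)-y^k,e_i\rangle>0. \tag{1.3}$$

Directional versions of the associated constraint qualifications were developed in [4, 5] and, in Asplund spaces, in [19]. An enhanced FJ condition for convex $\Lambda$ in infinite dimensional image spaces was proved in [18] under a finite codimensionality assumption.

Conditions (1.1)–(1.3) allow the improving sequence to violate constraints whose multipliers vanish. This can be misleading. In the problem

$$\min\ -x\quad\text{s.t.}\quad x=0,\quad x^2=0, \tag{1.4}$$

the multiplier $\lambda=(1,0)$ has least norm and is informative. It singles out the first constraint, yet deleting that constraint permits no improvement at all.

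The purpose of this paper is to remove this defect. Under the assumptions of [13], we show that for every finite set $\mathcal A\subseteq\mathbb Y$ the implication (1.3) can be replaced by the identity

$$\operatorname{sign}\langle F(x^k)-y^k,a\rangle=\operatorname{sign}\langle\eta^*,a\rangle\qquad\forall a\in\mathcal A,$$

where $\operatorname{sign}0=0$. For (NLP), the terms $o(w_k)$ in (1.2) become zero, so the violated constraints are exactly those with nonzero multipliers. To the best of our knowledge this is new even for smooth programs in $\mathbb R^n$. The same sequence attains the best rate of cost improvement per unit of violation. For semidefinite constraints the method yields an identity between the rank of the multiplier and the number of positive eigenvalues of the constraint matrix, whereas [13, Corollary 3.4] gives one positive eigenvalue.

There are two obstacles. A smooth penalty produces approximate multipliers with the right signs, but their small components disappear in the limit. A penalty of $\ell_1$ type retains these components, but it may assign a nonzero multiplier to a constraint that is not violated. We therefore build the multiplier in at most $m$ stages, on smaller and smaller balls. Each stage penalizes the part of the residual that is still unexplained. Either this part can be made exactly zero, or it contributes a new orthogonal direction to the multiplier, with a weight that is positive and as small as we wish.

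Several ingredients are borrowed. The slack variable and the use of Ekeland's principle follow [13]. Applying that principle at the scale of the residual is standard in the theory of error bounds since [15], and residuals asymptotically parallel to a multiplier occur in [4, 6, 8]. Rapidly decreasing weights are the device behind lexicographic perturbation in linear programming [11].

Section 2 collects background material. Section 3 proves the enhanced FJ condition and specializes it to nonlinear and semidefinite programs. Section 4 gives the corresponding KKT condition and constraint qualification. Sections 5 and 6 treat error bounds and sensitivity.

## 2 Preliminaries

We write $\mathcal X$ for the feasible region of (MPGC) and

$$\nu(x):=\operatorname{dist}_\Lambda(F(x))$$

for the constraint violation. In a metric space, $B[z,s]$ is the closed ball with center $z$ and radius $s$.

Let $\varphi$ be Lipschitzian near $x$. For $\gamma\ge0$, the set $\hat\partial_\gamma\varphi(x)$ consists of all $\xi\in\mathbb X^*$ with

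$$\liminf_{x'\to x}\frac{\varphi(x')-\varphi(x)-\langle\xi,x'-x\rangle}{\|x'-x\|}\ge-\gamma .$$

The limiting subdifferential $\partial^L\varphi(x)$ is the set of weak\* limits of sequences $\xi^k\in\hat\partial_{\gamma_k}\varphi(x^k)$ with $x^k\to x$ and $\gamma_k\to0$. We denote Ioffe's approximate subdifferential [16, 17] by $\partial^a$, the Clarke subdifferential [10] by $\partial^c$, and the limiting and Clarke normal cones by $\mathcal N^L$ and $\mathcal N^c$. The nucleus of the G-normal cone is

$$\tilde{\mathcal N}^g_\Omega(x):=\bigcup_{K>0}K\,\partial^a\operatorname{dist}_\Omega(x).$$

We need only the following facts; see also [13, Section 2].

**Proposition 2.1** *Let $\varphi,\psi$ be Lipschitzian near $x\in\Omega$.*

(i) [10, 16, 17, 20] *One has $\partial^L\varphi(x)\subseteq\partial^a\varphi(x)\subseteq\partial^c\varphi(x)$ and $\tilde{\mathcal N}^g_\Omega(x)\subseteq\mathcal N^c_\Omega(x)$. Moreover, $\partial^a(t\varphi)(x)=t\partial^a\varphi(x)$ for $t\ge0$, and $\partial^a(\varphi+\psi)(x)\subseteq\partial^a\varphi(x)+\partial^a\psi(x)$.*

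(ii) [20, Theorems 1.97 and 3.36] *If $\mathbb X$ is an Asplund space, then $\partial^L(\varphi+\psi)(x)\subseteq\partial^L\varphi(x)+\partial^L\psi(x)$ and $\partial^L\operatorname{dist}_\Omega(x)\subseteq\mathcal N^L_\Omega(x)$.*

(iii) [21] *The map $\mathcal N^L_\Lambda$ has a closed graph. If $y$ is a local minimizer on $\Lambda$ of a locally Lipschitzian function $\theta:\mathbb Y\to\mathbb R$, then $0\in\partial^L\theta(y)+\mathcal N^L_\Lambda(y)$.*

**Proposition 2.2** (Ekeland's principle [12]) *Let $\varphi$ be a lower semicontinuous real function, bounded below, on a complete metric space $(M,d)$. For every $z\in M$ and $\delta>0$ there is $w\in M$ such that $\varphi(w)+\delta d(w,z)\le\varphi(z)$ and $w$ minimizes $\varphi+\delta d(\cdot,w)$ on $M$.*

**Proposition 2.3** (Exact penalization [10, Proposition 2.4.3]) *Let $x$ be a local minimizer of $\varphi$ on $S\subseteq\mathbb X$, and let $K$ exceed a Lipschitz constant of $\varphi$ near $x$. Then $x$ is a local minimizer of $\varphi+K\operatorname{dist}_S$ on $\mathbb X$.*

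For a local minimizer $x^*$ of (MPGC) and $\tau\ge0$, put

$$\kappa(\tau):=\inf\{c\ge0\mid x^*\text{ is a local minimizer of }f+\tau\|\cdot-x^*\|+c\,\nu\text{ on }\Omega\},$$

with $\inf\emptyset=\infty$. This function is nonincreasing. We set

$$\bar\kappa:=\kappa(0),\qquad \hat\kappa:=\lim_{\tau\downarrow0}\kappa(\tau)\le\bar\kappa .$$

The number $\bar\kappa$ is the least exact penalty parameter, and it is finite exactly when the problem is calm at $x^*$ [9]. The number $\hat\kappa$ is its first-order counterpart.

## 3 Enhanced Fritz John condition

The following theorem is our main result. Condition (iii) contains the sign identity, and condition (iv) describes the size and the direction of the multiplier.

**Theorem 3.1** *Let $x^*$ be a local minimizer of (MPGC). Let $\mathcal A\subseteq\mathbb Y$ be finite, let $\varepsilon>0$, and let $\kappa$ be either $\bar\kappa$ or $\hat\kappa$. Then there are $r\ge0$ and $\eta^*\in\mathbb Y$, not both zero, with the following properties.*

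(i) $0\in\partial^a\big(rf+\langle\eta^*,F\rangle\big)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*)$.

(ii) $\eta^*\in\mathcal N^L_\Lambda(F(x^*))$.

(iii) *If $\eta^*\neq0$, there is a sequence $(x^k,y^k,\eta^k)\in\Omega\times\Lambda\times\mathbb Y$ converging to $(x^*,F(x^*),\eta^*)$ such that, for all $k$, one has $f(x^k)<f(x^*)$ and $\eta^k\in\mathcal N^L_\Lambda(y^k)$, the residual $u^k:=F(x^k)-y^k$ is nonzero, and*

$$\operatorname{sign}\langle u^k,a\rangle=\operatorname{sign}\langle\eta^*,a\rangle\qquad\forall a\in\mathcal A. \tag{3.1}$$

(iv) *If $\kappa=0$, then $(r,\eta^*)=(1,0)$. If $\kappa>0$, then $r=1/\kappa$ (with $1/\infty=0$), $\eta^*\ne0$, and the sequence in (iii) satisfies*

$$\frac{f(x^*)-f(x^k)}{\|u^k\|}\to\kappa,\qquad\frac{\nu(x^k)}{\|u^k\|}\to1,\qquad\frac{u^k}{\|u^k\|}\to v, \tag{3.2}$$

*where $v$ is a unit vector with $\langle\eta^*,v\rangle=1$ and*

$$\|\eta^*-v\|\le\varepsilon. \tag{3.3}$$

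Taking $\mathcal A=\mathcal E$ and applying the sum rule in (i), we recover [13, Theorem 3.1]. The sequence in that theorem must also be understood as asserted only for $\eta^*\ne0$, as a constant objective shows.

The proof rests on four lemmas. We pass to subsequences and discard finitely many terms without relabeling; this is done only finitely many times.

The first two lemmas concern a complete metric space $(M,d)$ and a mapping $T$ with values in a subspace $V$ of $\mathbb Y$. Given points $z_k\in M$, radii $s_k>0$, and a real function $\varphi$ defined on all the balls $B[z_k,s_k]$, we call $(z_k,s_k)$ *$\varphi$-minimal* if

$$\varphi(z_k)-\inf_{B[z_k,s_k]}\varphi=o(s_k).$$

The first lemma replaces a norm penalty by a linear term.

**Lemma 3.1** *Let $\beta>0$ and $t_k=\|T(p_k)\|>0$. Suppose that $T$ is Lipschitzian on each ball $B[p_k,t_k]$ with a common constant $L$, and that $(p_k,t_k)$ is $(\varphi+\beta\|T\|)$-minimal. Then, along a subsequence, there are a unit vector $v\in V$ and radii $s_k=o(t_k)$ such that $(p_k,s_k)$ is $(\varphi+\beta\langle v,T\rangle)$-minimal and*

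$$T(p_k)=t_kv+o(s_k).$$

**Proof.** We may assume that $T(p_k)/t_k\to v$. Put $\psi:=\varphi+\beta\|T\|$. Choose $\alpha_k\in(0,1]$ with $\alpha_k\to0$ such that

$$\psi(p_k)-\inf_{B[p_k,t_k]}\psi\le\alpha_k^2t_k,\qquad\|T(p_k)-t_kv\|\le\alpha_k^2t_k,$$

and let $s_k:=\alpha_kt_k$. For $z\in B[p_k,s_k]$, write $T(z)=t_kv+h$. Then $\|h\|\le(L+1)s_k$ and

$$\|T(z)\|\le\frac{\|T(z)\|^2+t_k^2}{2t_k}=\langle v,T(z)\rangle+\frac{\|h\|^2}{2t_k}\le\langle v,T(z)\rangle+(L+1)^2\alpha_ks_k .$$

Since $\|T(p_k)\|\ge\langle v,T(p_k)\rangle$, it follows that

$$\varphi(z)+\beta\langle v,T(z)\rangle\ge\varphi(p_k)+\beta\langle v,T(p_k)\rangle-\big(1+\beta(L+1)^2\big)\alpha_ks_k.\qquad\blacksquare$$

The next alternative is the key step. A negligible residual can either be made exactly zero without loss of approximate stationarity, or be given a weight that does not vanish in the limit.

**Lemma 3.2** *Let $\varphi$ and $T$ be Lipschitzian on each ball $B_k:=B[z_k,s_k]$ with a common constant $L\ge1$. Suppose that $(z_k,s_k)$ is $\varphi$-minimal and $T(z_k)=o(s_k)$. Then, for every $b>0$, one of the following holds along a subsequence.*

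(A) *There are $\gamma_k\to0$ and points $w_k$ with $d(w_k,z_k)<s_k$ such that $T(w_k)=0$ and $w_k$ is a local minimizer of $\varphi+\gamma_kd(\cdot,w_k)$.*

(B) *There are $\beta\in(0,b]$ and points $p_k$ with $t_k:=\|T(p_k)\|>0$ such that $B[p_k,t_k]\subseteq B_k$ and $(p_k,t_k)$ is $(\varphi+\beta\|T\|)$-minimal.*

**Proof.** Put $\psi:=\varphi+b\|T\|$. By the assumptions, there are positive $\delta_k\to0$ with $\psi(z_k)-\inf_{B_k}\psi\le\delta_k^2s_k$. Proposition 2.2 gives $w_k\in B_k$ with $d(w_k,z_k)\le\delta_ks_k$ that minimizes $\psi+\delta_kd(\cdot,w_k)$ on $B_k$. In particular, $T(w_k)=o(s_k)$.

If $T(w_k)\ne0$ for infinitely many $k$, then (B) holds with $\beta=b$ and $p_k=w_k$. Indeed, $d(w_k,z_k)+t_k=o(s_k)$, and $\psi\ge\psi(w_k)-\delta_kt_k$ on $B[w_k,t_k]$.

Assume now that $T(w_k)=0$ for all $k$. Put $\chi_k:=\varphi+\delta_kd(\cdot,w_k)$ and

$$c_k:=\inf\{c\ge0\mid w_k\text{ is a local minimizer of }\chi_k+c\|T\|\}\in[0,b].$$

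Every $c>c_k$ belongs to the set in braces. We may assume that $c_k\to\beta\in[0,b]$. If $\beta=0$, then the estimate $\|T(z)\|\le Ld(z,w_k)$ yields (A) with $\gamma_k=\delta_k+L(c_k+1/k)$.

Let $\beta>0$ and put $\theta_k:=|c_k-\beta|+1/k$, so that $0<\beta-\theta_k<c_k<\beta+\theta_k$ for large $k$. Choose $\rho_k>0$ such that $B[w_k,2\rho_k]\subseteq B_k$ and

$$\chi_k(z)+(\beta+\theta_k)\|T(z)\|\ge \chi_k(w_k)\qquad\forall z\in B[w_k,2\rho_k].$$

Then choose $p_k\in B[w_k,\rho_k/L]$ such that

$$\chi_k(p_k)+(\beta-\theta_k)\|T(p_k)\|<\chi_k(w_k).$$

These inequalities force $t_k:=\|T(p_k)\|>0$. Also $t_k\le\rho_k$, and hence $B[p_k,t_k]\subseteq B[w_k,2\rho_k]$. For $z\in B[p_k,t_k]$ we have $\|T(z)\|\le(1+L)t_k$, so the two inequalities give

$$\varphi(z)+\beta\|T(z)\|\ge\varphi(p_k)+\beta t_k-\big(\delta_k+(2+L)\theta_k\big)t_k .$$

This proves (B). $\blacksquare$

We now return to a local minimizer $x^*$ of (MPGC). Fix $\rho>0$ and $L\ge1$ such that $f$ and $F$ are $L$-Lipschitzian on $B[x^*,\rho]$ and $x^*$ minimizes $f$ on $\mathcal X\cap B[x^*,\rho]$. Put

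$$\Omega_\rho:=\Omega\cap B[x^*,\rho],\qquad M:=\Omega_\rho\times\Lambda,\qquad G(x,y):=F(x)-y .$$

With the metric $d((x,y),(x',y'))=\|x-x'\|+\|y-y'\|$, the space $M$ is complete and $G$ is $L$-Lipschitzian. We regard $f$ as a function on $M$ as well.

**Lemma 3.3** *Let $\kappa\in\{\bar\kappa,\hat\kappa\}$ be positive and let $r=1/\kappa$. There are points $p_k=(\tilde x^k,\tilde y^k)\in M$ converging to $(x^*,F(x^*))$ such that*

$$t_k:=\|G(p_k)\|=\nu(\tilde x^k)>0,\qquad\frac{f(x^*)-f(\tilde x^k)}{t_k}\to\kappa,$$

*and $(p_k,t_k)$ is $(rf+\|G\|)$-minimal.*

**Proof.** We will take $\tilde y^k$ to be a point of $\Lambda$ nearest to $F(\tilde x^k)$. Since $\|G(x,y)\|\ge\nu(x)$ on $M$, it suffices to find $\tilde x^k\to x^*$ in $\Omega_\rho$ such that $t_k=\nu(\tilde x^k)>0$, the stated limit holds, and

$$rf(x)+\nu(x)\ge rf(\tilde x^k)+t_k-o(t_k)\quad\text{uniformly for }x\in\Omega_\rho\cap B[\tilde x^k,t_k]. \tag{3.4}$$

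Suppose first that $\kappa=\infty$. Then $\bar\kappa=\infty$, so there are $w^k\to x^*$ in $\Omega_\rho$ with $f(w^k)+k^2\nu(w^k)<f(x^*)$. Proposition 2.2 gives a point $\tilde x^k$ that minimizes $\nu+\frac1k\|\cdot-\tilde x^k\|$ on $\Omega_\rho$ and satisfies

$$t_k\le\nu(w^k),\qquad\|\tilde x^k-w^k\|\le k\nu(w^k)\to0 .$$

For $k>L$ we obtain

$$f(x^*)-f(\tilde x^k)>(k^2-Lk)\nu(w^k)\ge(k^2-Lk)t_k\ge0 .$$

Thus $\tilde x^k$ is infeasible, $t_k>0$, and the quotient tends to $\infty$. Since $r=0$, (3.4) holds with error $t_k/k$.

Suppose next that $0<\kappa<\infty$. Put $\tau_k:=0$ if $\kappa=\bar\kappa$, and $\tau_k:=1/k$ otherwise. Then $\kappa(\tau_k)\le\kappa(\tau_k/2)\le\kappa$ and $\kappa(\tau_k)\to\kappa$. Let $\theta_k:=\kappa-\kappa(\tau_k)+1/k$, so that $\theta_k\to0$ and $0<\kappa-\theta_k<\kappa(\tau_k)$ for large $k$. Choose $0<\rho_k<\min\{\rho/2,1/k\}$ such that

$$f(x)+\tfrac{\tau_k}2\|x-x^*\|+(\kappa+\theta_k)\nu(x)\ge f(x^*)\qquad\forall x\in\Omega\cap B[x^*,2\rho_k]. \tag{3.5}$$

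Then choose $\tilde x^k\in\Omega\cap B[x^*,\rho_k/L]$ such that

$$f(\tilde x^k)+\tau_k\|\tilde x^k-x^*\|+(\kappa-\theta_k)t_k<f(x^*). \tag{3.6}$$

Comparing (3.6) with (3.5) at $x=\tilde x^k$ gives $\frac{\tau_k}2\|\tilde x^k-x^*\|<2\theta_kt_k$. Hence $t_k>0$ and

$$(\kappa-\theta_k)t_k<f(x^*)-f(\tilde x^k)\le(\kappa+3\theta_k)t_k .$$

Since $t_k\le\rho_k$, (3.5) applies to every $x\in\Omega\cap B[\tilde x^k,t_k]$. For such $x$ we have $\nu(x)\le(1+L)t_k$, and therefore

$$f(x)+\kappa\nu(x)\ge f(x^*)-\big(\tfrac{\tau_k}2+(3+L)\theta_k\big)t_k\ge f(\tilde x^k)+\kappa t_k-\big(\tfrac{\tau_k}2+(4+L)\theta_k\big)t_k .$$

Division by $\kappa$ gives (3.4). $\blacksquare$

Subdifferentials enter the argument only through the next lemma.

**Lemma 3.4** *Let $r\ge0$, $\eta^*\in\mathbb Y$ and $0<\gamma_k\to0$. Suppose that the points $z_k=(x^k,y^k)\in M$ converge to $(x^*,F(x^*))$ and that $z_k$ is a local minimizer of $rf+\langle\eta^*,G\rangle+\gamma_kd(\cdot,z_k)$ on $M$. Then, for some $K>0$,*

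$$0\in\partial^L\big(rf+\langle\eta^*,F\rangle+K\operatorname{dist}_\Omega\big)(x^*). \tag{3.7}$$

*Moreover, there are $\eta^k\in\mathcal N^L_\Lambda(y^k)$ converging to $\eta^*$, and conditions (i) and (ii) of Theorem 3.1 hold.*

**Proof.** Put $\mathcal L:=rf+\langle\eta^*,F\rangle$ and $K:=(r+\|\eta^*\|)L+1$. Fix $y=y^k$ and apply Proposition 2.3. For large $k$, the point $x^k$ is then an unconstrained local minimizer of $\mathcal L+K\operatorname{dist}_\Omega+\gamma_k\|\cdot-x^k\|$. Thus $0\in\hat\partial_{\gamma_k}(\mathcal L+K\operatorname{dist}_\Omega)(x^k)$, which gives (3.7). Condition (i) follows from Proposition 2.1(i).

Now fix $x=x^k$. The point $y^k$ is a local minimizer of $-\langle\eta^*,\cdot\rangle+\gamma_k\|\cdot-y^k\|$ on $\Lambda$. By Proposition 2.1(iii), there is $\eta^k\in\mathcal N^L_\Lambda(y^k)$ with $\|\eta^k-\eta^*\|\le\gamma_k$, and (ii) follows in the limit. $\blacksquare$

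We formulate the inductive construction so that it covers matrix constraints as well. Let $V$ be a subspace of $\mathbb Y$ and let $v\in V$ be a unit vector. A *reduction of $V$ at $v$* is a pair $(W,R)$ such that:

- $W$ is a subspace of $V$ orthogonal to $v$;
- $R$ is a continuously differentiable map, positively homogeneous of degree one, from an open cone of $V$ containing $v$ into $W$;
- $R(v)=0$, and $\nabla R(v)$ is the orthogonal projection of $V$ onto $W$.

Starting from $V_1=\mathbb Y$, stage $j$ of the construction produces a unit vector $v_j\in V_j$ and a weight $\beta_j>0$. We are then free to choose a reduction $(V_{j+1},R_j)$ of $V_j$ at $v_j$ and a bound $b_j>0$ for the next weight. A *rule* is any prescription of these choices in terms of $(V_i,v_i,\beta_i)_{i\le j}$.

**Proposition 3.1** *Let $\kappa\in\{\bar\kappa,\hat\kappa\}$ be positive and fix a rule. Then there are $J\in\{1,\dots,m\}$, unit vectors $v_j\in V_j$ for $j\le J$, and weights $\beta_1=1$ and $\beta_{j+1}\in(0,b_j]$ for $j<J$, such that*

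$$r:=1/\kappa,\qquad\eta^*:=\sum_{j=1}^J\beta_jv_j,\qquad v:=v_1$$

*satisfy all the assertions of Theorem 3.1 except possibly (3.1) and (3.3). Moreover, the vectors $u^k_1:=u^k$ and $u^k_{j+1}:=R_j(u^k_j)$ are well defined, and*

$$u^k_j\neq0,\quad\frac{u^k_j}{\|u^k_j\|}\to v_j\quad(j\le J),\qquad u^k_{J+1}=0\quad\text{for all }k. \tag{3.8}$$

**Proof.** Let $P_j$ be the orthogonal projection of $\mathbb Y$ onto $V_j$. As the construction proceeds, put

$$T_1:=G,\qquad T_{j+1}:=R_j\circ T_j,\qquad\varphi_j:=rf+\sum_{i\le j}\beta_i\langle v_i,G\rangle .$$

The induction hypothesis is the following.

> $(H_j)$ There are points $p^j_k$ with $t^j_k:=\|T_j(p^j_k)\|>0$ such that $T_j$ is defined on $D^j_k:=B[p^j_k,t^j_k]$, the Lipschitz constant of $T_j-P_jG$ on $D^j_k$ tends to zero, and $(p^j_k,t^j_k)$ is $(\varphi_{j-1}+\beta_j\|T_j\|)$-minimal.

Lemma 3.3 gives $(H_1)$. Assume $(H_j)$. Lemma 3.1 provides a unit vector $v_j\in V_j$ and radii $s^j_k=o(t^j_k)$ such that $(p^j_k,s^j_k)$ is $(\varphi_{j-1}+\beta_j\langle v_j,T_j\rangle)$-minimal and

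$$T_j(p^j_k)=t^j_kv_j+o(s^j_k). \tag{3.9}$$

Put $B^j_k:=B[p^j_k,s^j_k]\subseteq D^j_k$. On this ball, the Lipschitz constant of

$$\langle v_j,T_j\rangle-\langle v_j,G\rangle=\langle v_j,T_j-P_jG\rangle$$

tends to zero. Hence $(p^j_k,s^j_k)$ is $\varphi_j$-minimal. Since the Lipschitz constants of $T_j$ on these balls are bounded, we also have

$$\sup_{z\in B^j_k}\|T_j(z)-t^j_kv_j\|=o(t^j_k). \tag{3.10}$$

Let $(V_{j+1},R_j)$ and $b_j$ be given by the rule. By (3.10), $T_j(B^j_k)$ lies in a ball of $V_j$ with center $t^j_kv_j$ and radius $o(t^j_k)$. For large $k$, this ball lies in the domain of $R_j$. The derivative $\nabla R_j$ is homogeneous of degree zero and continuous at $v_j$, so the Lipschitz constant of $R_j-P_{j+1}$ on this ball tends to zero. Consequently, the Lipschitz constant of

$$T_{j+1}-P_{j+1}G=(R_j-P_{j+1})\circ T_j+P_{j+1}(T_j-P_jG)$$

on $B^j_k$ tends to zero. Furthermore, $R_j(t^j_kv_j)=0$ and (3.9) give $T_{j+1}(p^j_k)=o(s^j_k)$.

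We may therefore apply Lemma 3.2 to $\varphi_j$ and $T_{j+1}$ on the balls $B^j_k$, with $b=b_j$. If (A) holds, we stop and put $J:=j$. Otherwise, (B) yields $\beta_{j+1}\in(0,b_j]$ and $(H_{j+1})$, with $D^{j+1}_k\subseteq B^j_k$. Alternative (B) is impossible when $V_{j+1}=\{0\}$, and $\dim V_{j+1}<\dim V_j$. Hence the process stops with $J\le m$.

Let $z_k=(x^k,y^k)$ be the points supplied by (A). They belong to $B^J_k\subseteq\dots\subseteq B^1_k$, and $T_{J+1}(z_k)=0$. Since $u^k_j=T_j(z_k)$, (3.8) follows from (3.10).

We have $d(z_k,p^1_k)=o(t^1_k)$ and $t^1_k\to0$, so $z_k\to(x^*,F(x^*))$. Lemma 3.3 and the Lipschitz continuity of $f$, $\nu$ and $G$ give (3.2). In particular, $f(x^k)<f(x^*)$ for large $k$. The vectors $v_j$ are mutually orthogonal, so $\langle\eta^*,v_1\rangle=1$. Finally, (A) states that $z_k$ is a local minimizer of $\varphi_J+\gamma_kd(\cdot,z_k)$. Lemma 3.4 then gives (i), (ii) and the vectors $\eta^k$. $\blacksquare$

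**Proof of Theorem 3.1.** If $\kappa=0$, then $\kappa(\tau)=0$ for every $\tau>0$. Since $\nu(x)\le L\|x-x^*\|$ near $x^*$, the point $x^*$ is a local minimizer of $f+\gamma\|\cdot-x^*\|$ on $\Omega$ for every $\gamma>0$. Lemma 3.4, applied to a constant sequence, gives (i) and (ii) with $(r,\eta^*)=(1,0)$.

Let $\kappa>0$. We apply Proposition 3.1 with the following rule. Let $V_{j+1}:=V_j\cap v_j^\perp$, let $R_j$ be the orthogonal projection onto $V_{j+1}$, and choose $0<b_j\le\min\{\beta_j,\varepsilon/m\}$ so that

$$mb_j\|a\|<\beta_j|\langle v_j,a\rangle|\qquad\text{for all }a\in\mathcal A\text{ with }\langle v_j,a\rangle\ne0 .$$

This is possible because $\mathcal A$ is finite. Then $\beta_i\le b_j$ whenever $i>j$. Hence $\|\eta^*-v_1\|\le mb_1\le\varepsilon$, which is (3.3).

It remains to prove (3.1). Here $V_j=\{v_1,\dots,v_{j-1}\}^\perp$ and $u^k_j=P_ju^k$. The equality $u^k_{J+1}=0$ therefore means that $u^k\in\operatorname{span}\{v_1,\dots,v_J\}$.

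Let $a\in\mathcal A$. If $a$ is orthogonal to $v_1,\dots,v_J$, then $\langle u^k,a\rangle=\langle\eta^*,a\rangle=0$. Otherwise, let $j$ be the first index with $\langle v_j,a\rangle\ne0$. Then $a\in V_j$, and (3.8) gives

$$\langle u^k,a\rangle=\langle u^k_j,a\rangle=\|u^k_j\|\big(\langle v_j,a\rangle+o(1)\big).$$

On the other hand,

$$|\langle\eta^*,a\rangle-\beta_j\langle v_j,a\rangle|\le mb_j\|a\|<\beta_j|\langle v_j,a\rangle| .$$

Thus, for large $k$, both $\langle u^k,a\rangle$ and $\langle\eta^*,a\rangle$ have the sign of $\langle v_j,a\rangle$. Discarding finitely many terms completes the proof. $\blacksquare$

**Remark 3.1** If $\kappa>0$, the rule $V_2=\{0\}$, $R_1=0$ gives $\eta^*=v$. This single multiplier satisfies (1.3), for all large $k$, in every orthonormal basis, and it satisfies (3.3) with $\varepsilon=0$. It need not satisfy (3.1).

The next example shows that both restrictions in Theorem 3.1, that $\varepsilon$ is positive and that $\mathcal A$ is finite, are necessary.

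**Example 3.1** Consider (1.4), with $\Omega=\mathbb R$, $F(x)=(x,x^2)$, $\Lambda=\{0\}$ and $x^*=0$. Here $\bar\kappa=\hat\kappa=1$, and condition (i) reads $\eta_1^*=r$. In particular, every FJ pair has $\eta^*\ne0$. Every improving sequence has $x^k>0$, so its residuals have two positive components and limiting direction $v=(1,0)$.

For $\mathcal A=\{e_1,e_2\}$, (3.1) forces $\eta^*_1>0$ and $\eta^*_2>0$. Hence $\eta^*$ is not parallel to $v$, and $\|\eta^*\|/r>\bar\kappa$.

For the countable set $\mathcal A=\{e_2\}\cup\{e_1-ne_2\mid n\in\mathbb N\}$, (3.1) would force $\eta^*_1>n\eta^*_2>0$ for all $n$, which is impossible. This remains so if (3.1) is required only for $k$ beyond an index depending on $a$.

The limiting form of the enhanced FJ condition was stated in [13, Corollary 3.2] for weakly compactly generated Asplund spaces. The pair constructed above satisfies (3.7), so Proposition 2.1 gives that form in every Asplund space.

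**Corollary 3.1** *Theorem 3.1 remains true with $(\partial^a,\tilde{\mathcal N}^g_\Omega)$ replaced by $(\partial^c,\mathcal N^c_\Omega)$. If $\mathbb X$ is an Asplund space, it also remains true with $(\partial^L,\mathcal N^L_\Omega)$.*

We next specialize the theorem to (NLP) with locally Lipschitzian data on $\mathbb X$.

**Corollary 3.2** *Let $x^*$ be a local minimizer of (NLP). Then there are $r\ge0$, $\lambda\in\mathbb R^p$ and $\mu\in\mathbb R^q$, not all zero, such that:*

(a) $0\in\partial^a\big(rf+\langle\lambda,h\rangle+\langle\mu,g\rangle\big)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*)$;

(b) $\mu\ge0$ *and* $\langle\mu,g(x^*)\rangle=0$;

(c) *if $(\lambda,\mu)\ne0$, there are $x^k\to x^*$ in $\Omega$ such that, for all $k$, $i$ and $j$,*

$$f(x^k)<f(x^*),\qquad\operatorname{sign}h_i(x^k)=\operatorname{sign}\lambda_i,\qquad g_j(x^k)>0\iff\mu_j>0 .$$

*In particular, if $(\lambda,\mu)\neq0$, then $x^*$ ceases to be a local minimizer when the constraints with nonzero multipliers are deleted.*

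**Proof.** Apply Theorem 3.1 with $\mathcal A$ the standard basis, and write $\eta^*=(\lambda,\mu)$. This gives (a) and (b). Write $y^k=(0,\zeta^k)$ with $\zeta^k\le0$, and $\eta^k=(\lambda^k,\mu^k)$. The assertion on $h_i$ is (3.1).

If $\mu_j=0$, then (3.1) gives $g_j(x^k)=\zeta^k_j\le0$. If $\mu_j>0$, then $\mu^k_j>0$ for large $k$. Hence $\zeta^k_j=0$, and (3.1) gives $g_j(x^k)>0$. $\blacksquare$

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius inner product. The natural sign pattern of such a matrix is its inertia, that is, the numbers of its positive, zero and negative eigenvalues.

**Theorem 3.2** *Let $\mathbb Y=\mathcal S^n$. Then Theorem 3.1 remains true with (3.1) replaced by the following assertion: every $u^k$ has the same inertia as $\eta^*$, and the orthogonal projectors onto the ranges of the $u^k$ converge to the orthogonal projector onto the range of $\eta^*$.*

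**Proof.** Only the case $\kappa>0$ needs proof. For a subspace $K\subseteq\mathbb R^n$, let $\mathcal S(K)$ be the space of symmetric matrices with range in $K$. We use a rule with $b_j=\varepsilon/m$ and $V_j=\mathcal S(K_j)$, where $K_1=\mathbb R^n$.

Given $v_j$, let $E_j$ be its range and let $K_{j+1}:=K_j\cap E_j^\perp$. With respect to $K_j=E_j\oplus K_{j+1}$, define the Schur complement

$$R_j\begin{pmatrix}A&B\\B^T&C\end{pmatrix}:=C-B^TA^{-1}B\in\mathcal S(K_{j+1})$$

on the open cone where $A$ is invertible. (If $K_{j+1}=\{0\}$, then $R_j=0$.) At $v_j$, the block $A$ is invertible, while $B$ and $C$ vanish. Hence $R_j(v_j)=0$, and $\nabla R_j(v_j)$ maps a matrix to its block $C$. Thus $(V_{j+1},R_j)$ is a reduction. Proposition 3.1 applies, and (3.3) follows from the choice of $b_j$.

Let $A^k_j$ and $B^k_j$ be the blocks of $u^k_j$. Extend $A^k_j$ and $(A^k_j)^{-1}B^k_j:K_{j+1}\to E_j$ by zero to $\mathbb R^n$, and put $Q^k_j:=I+(A^k_j)^{-1}B^k_j$. Then

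$$u^k_j=(Q^k_j)^T(A^k_j+u^k_{j+1})Q^k_j,\qquad(Q^k_j)^TA^k_iQ^k_j=A^k_i\quad(i<j).$$

By (3.8), $A^k_j/\|u^k_j\|\to v_j$ and $Q^k_j\to I$. Since $u^k_{J+1}=0$, we obtain

$$u^k=(Q^k)^T(A^k_1+\dots+A^k_J)Q^k,\qquad Q^k:=Q^k_J\cdots Q^k_1\to I .$$

For large $k$, the matrix $A^k_j$ has range $E_j$ and the inertia of $v_j$. The spaces $E_j$ are mutually orthogonal, so $\sum_jA^k_j$ has the same range and inertia as $\eta^*=\sum_j\beta_jv_j$. Sylvester's law of inertia gives the first assertion. The second holds because the range of $u^k$ is the image of the range of $\eta^*$ under $(Q^k)^T$. $\blacksquare$

Consider now the nonlinear semidefinite program

$$\text{(NLSDP)}\qquad\min_{x\in\Omega}\ f(x)\quad\text{s.t.}\quad H(x)\preceq0,$$

where $f$ and $H:\mathbb X\to\mathcal S^n$ are Lipschitzian near $x^*$.

**Corollary 3.3** *Let $x^*$ be a local minimizer of (NLSDP). Then there are $r\ge0$ and $\Gamma\in\mathcal S^n$, not both zero, such that:*

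(a) $0\in\partial^a\big(rf+\langle\Gamma,H\rangle\big)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*)$;

(b) $\Gamma\succeq0$ *and* $\langle\Gamma,H(x^*)\rangle=0$;

(c) *if $\Gamma\ne0$, there are $x^k\to x^*$ in $\Omega$ such that $f(x^k)<f(x^*)$ and $H(x^k)$ has exactly $\operatorname{rank}\Gamma$ positive eigenvalues, counted with multiplicity. The spectral projectors for these eigenvalues converge to the orthogonal projector onto the range of $\Gamma$.*

**Proof.** Apply Theorem 3.2 with $\Lambda$ the negative semidefinite cone, and put $\Gamma:=\eta^*$. This gives (a) and (b). Let $\ell:=\operatorname{rank}\Gamma>0$. We have $H(x^k)=y^k+u^k$, where $y^k\preceq0$, and $u^k\succeq0$ has rank $\ell$. Moreover, $\eta^k\succeq0$, $y^k\eta^k=0$ and $\eta^k\to\Gamma$.

Let $U_k$ be the spectral subspace of $\eta^k$ for its $\ell$ largest eigenvalues. For large $k$ these eigenvalues are positive, so $U_k\subseteq\ker y^k$. Let $\Pi_k$ and $\Pi'_k$ be the orthogonal projectors onto $U_k$ and onto the range of $u^k$. Both converge to the projector onto the range of $\Gamma$, so the operator norm $\theta_k:=\|\Pi_k-\Pi'_k\|$ tends to zero.

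When $\theta_k<1$, we have $U_k\cap\ker u^k=\{0\}$. Hence $H(x^k)$ is positive definite on the $\ell$-dimensional space $U_k$. It is negative semidefinite on $\ker u^k$, which has dimension $n-\ell$. Therefore it has exactly $\ell$ positive eigenvalues.

Let $w$ be a unit eigenvector of $H(x^k)$ with eigenvalue $\sigma>0$, and put $\xi:=u^kw=(\sigma I-y^k)w$. Since $y^k\preceq0$ vanishes on $U_k$,

$$\Pi_k\xi=\sigma\Pi_kw,\qquad\|(I-\Pi_k)\xi\|\ge\sigma\|(I-\Pi_k)w\| .$$

Since $\Pi'_k\xi=\xi$, we also have $\|(I-\Pi_k)\xi\|\le\theta_k\|\xi\|$. It follows that

$$\|(I-\Pi_k)w\|\le\theta_k(1-\theta_k^2)^{-1/2}.$$

Applying this to an orthonormal system of $\ell$ such eigenvectors proves the convergence of the spectral projectors. $\blacksquare$

## 4 Enhanced KKT condition and a weaker constraint qualification

From now on, $\mathcal A$ is a fixed finite subset of $\mathbb Y$.

**Definition 4.1** A vector $\eta^*\in\mathbb Y$ is a *sign-exact multiplier* at $x^*\in\mathcal X$ if conditions (i)–(iii) of Theorem 3.1 hold with $r=1$.

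**Definition 4.2** A point $x^*\in\mathcal X$ is *sign-normal* if there is no nonzero $\eta^*\in\mathbb Y$ with both of the following properties:

(a) $0\in\partial^a\langle\eta^*,F\rangle(x^*)+\tilde{\mathcal N}^g_\Omega(x^*)$;

(b) some sequence $(x^k,y^k,\eta^k)\in\Omega\times\Lambda\times\mathbb Y$ converging to $(x^*,F(x^*),\eta^*)$ satisfies, for all $k$, the conditions $F(x^k)\notin\Lambda$, $\eta^k\in\mathcal N^L_\Lambda(y^k)$, and (3.1) with $u^k=F(x^k)-y^k$.

Quasinormality [13, Definition 4.2] excludes a larger set of vectors. In that definition the subdifferential in (a) is split into a sum over the basis, the sequence need not be infeasible, and (3.1) is weakened to (1.3). Thus, for $\mathcal A=\mathcal E$, quasinormality implies sign-normality. Together with Section 5, this gives the following chain at a local minimizer:

$$\text{quasinormality}\ \Longrightarrow\ \text{sign-normality}\ \Longrightarrow\ \text{local error bound}\ \Longrightarrow\ \bar\kappa<\infty\ \Longrightarrow\ \hat\kappa<\infty .$$

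The enhanced KKT condition of [13, Theorem 4.1] was proved under the first of these conditions. The last one already gives a stronger conclusion.

**Theorem 4.1** *Let $x^*$ be a local minimizer of (MPGC), and let $\kappa\in\{\bar\kappa,\hat\kappa\}$ be finite. For every $\varepsilon>0$ there is a sign-exact multiplier $\eta$ with*

$$\kappa\le\|\eta\|\le\kappa\sqrt{1+\varepsilon^2}.$$

*If $\kappa>0$, its sequence can be chosen so that*

$$f(x^*)-f(x^k)=(1+o(1))\langle\eta,u^k\rangle=(\kappa+o(1))\,\nu(x^k). \tag{4.1}$$

**Proof.** If $\kappa=0$, Theorem 3.1 shows that $\eta=0$ is sign-exact. Otherwise, take $\eta^*$ from Theorem 3.1, put $\eta:=\kappa\eta^*$, and multiply the vectors $\eta^k$ by $\kappa$. Conditions (i)–(iii) then hold with $r=1$. Since $\langle\eta^*,v\rangle=1$, we have $\|\eta^*\|^2=1+\|\eta^*-v\|^2$ and $\langle\eta,u^k\rangle/\|u^k\|\to\kappa$. The assertions now follow from (3.2) and (3.3). $\blacksquare$

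## 5 Error bound and exact penalty

Theorem 3.1 gives $r=0$ whenever the penalty fails to be exact. An error bound therefore follows from a suitable choice of the objective.

**Theorem 5.1** *If $x^*\in\mathcal X$ is sign-normal, then there are $c,\delta>0$ such that*

$$\operatorname{dist}_{\mathcal X}(x)\le c\operatorname{dist}_\Lambda(F(x))\qquad\forall x\in\Omega\cap B[x^*,\delta].$$

**Proof.** Consider (MPGC) with the Lipschitzian objective $-\operatorname{dist}_{\mathcal X}$. The point $x^*$ is a minimizer, and the assertion is equivalent to $\bar\kappa<\infty$ for this problem. If $\bar\kappa=\infty$, Theorem 3.1 gives $r=0$ and a nonzero $\eta^*$ satisfying (i) and (iii). The points $x^k$ are infeasible because $\operatorname{dist}_{\mathcal X}(x^k)>0$. This contradicts sign-normality. $\blacksquare$

Combining this with Proposition 2.3 and Theorem 4.1, we obtain the following.

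**Corollary 5.1** *Let $x^*$ be a sign-normal local minimizer of (MPGC). Let $c$ be as in Theorem 5.1, and let $L_f$ be a Lipschitz constant of $f$ near $x^*$. Then $\bar\kappa\le cL_f$, and a sign-exact multiplier exists at $x^*$.*

For nonlinear programs on $\mathbb R^n$ with locally Lipschitzian gradients, relaxed quasinormality is already equivalent to the error bound [1], so no weaker sufficient condition is possible there. For nonsmooth data, sign-normality can hold when both quasinormality and the directional criteria of [4] fail.

**Example 5.1** Let $E:=\bigcup_{k\ge1}[2^{-k},2^{-k}+4^{-k}]$. Let $\omega$ be the odd function whose value at $t\ge0$ is the Lebesgue measure of $E\cap[0,t]$. Then $0<\omega(t)<t$ for $t>0$, and $\omega(t)=O(t^2)$. Take $\Omega=\mathbb X=\mathbb Y=\mathbb R^2$, $\Lambda=\{0\}$, $\mathcal A=\mathcal E$ the standard basis, $x^*=0$, and

$$F(x):=\big(x_1-\omega(x_1),\ \omega(x_1)\big).$$

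Every nonzero residual has the sign pattern $(+,+)$ or $(-,-)$. If $\eta$ has one of these patterns, then

$$\partial^c\langle\eta,F\rangle(0)\subseteq\operatorname{conv}\{\eta_1,\eta_2\}\times\{0\},$$

and this set does not contain $0$. Hence $x^*$ is sign-normal.

Now let $\eta=(1,0)$ and $x^k=(\xi_k,\sqrt{\xi_k})$, where $\xi_k$ is the midpoint of the $k$th interval of $E$. The mapping $F$ is affine near $x^k$, and

$$\nabla F(x^k)^*\eta=0,\qquad\frac{F(x^k)}{\|F(x^k)\|}\to\eta,\qquad F(x^k)=o(\|x^k\|).$$

Thus quasinormality fails. The weak sufficient condition for metric subregularity of [4, Theorem 3.1] also fails, in the direction $(0,1)$. So does the stronger condition of directional quasinormality.

## 6 Sensitivity analysis

By the definition of $\bar\kappa$, every sequence $w^k\to x^*$ of infeasible points of $\Omega$ satisfies

$$\limsup_{k\to\infty}\frac{f(x^*)-f(w^k)}{\nu(w^k)}\le\bar\kappa .$$

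When $\bar\kappa>0$, Theorem 3.1 shows that this best rate is attained by a sequence with exact signs. When $\bar\kappa$ is also finite, (4.1) shows that the multiplier predicts the improvement along this sequence to first order.

For smooth programs in $\mathbb R^n$, the relation between the first-order rate and the least multiplier norm is due to Bertsekas [6]. By Example 3.1, the multiplier of least norm need not be sign-exact. For smooth data and convex sets, however, it is always a limit of sign-exact multipliers.

**Theorem 6.1** *Let $x^*$ be a local minimizer of (MPGC). Suppose that $f$ and $F$ are continuously differentiable near $x^*$ and that $\Omega$ and $\Lambda$ are convex. With $\mathcal N$ denoting the normal cone of convex analysis, let*

$$\mathcal M:=\{\eta\in\mathcal N_\Lambda(F(x^*))\mid 0\in\nabla f(x^*)+\nabla F(x^*)^*\eta+\mathcal N_\Omega(x^*)\}.$$

*Then $\mathcal M\ne\emptyset$ if and only if $\hat\kappa<\infty$. In that case, the element $\eta_0$ of least norm in $\mathcal M$ satisfies $\|\eta_0\|=\hat\kappa$, and for every $\varepsilon>0$ there is a sign-exact multiplier $\eta\in\mathcal M$ with*

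$$\|\eta-\eta_0\|\le\varepsilon\|\eta_0\| .$$

**Proof.** Let $\eta\in\mathcal M$. For $x\in\Omega$, let $y_x$ be the projection of $F(x)$ onto $\Lambda$. Then

$$\begin{aligned}
f(x)-f(x^*)&\ge-\langle\eta,F(x)-y_x\rangle-\langle\eta,y_x-F(x^*)\rangle-o(\|x-x^*\|)\\
&\ge-\|\eta\|\,\nu(x)-o(\|x-x^*\|).
\end{aligned}$$

Hence $\kappa(\tau)\le\|\eta\|$ for every $\tau>0$, and so $\hat\kappa\le\|\eta\|$.

Conversely, let $\hat\kappa<\infty$. For each $\varepsilon>0$, Theorem 4.1 gives a sign-exact multiplier $\eta$ with $\|\eta\|^2\le(1+\varepsilon^2)\hat\kappa^2$. It belongs to $\mathcal M$ by Proposition 2.1(i) and the smoothness and convexity assumptions. The set $\mathcal M$ is therefore nonempty, closed and convex, and its element of least norm satisfies $\|\eta_0\|=\hat\kappa$. Since $\langle\eta-\eta_0,\eta_0\rangle\ge0$,

$$\|\eta-\eta_0\|^2\le\|\eta\|^2-\|\eta_0\|^2\le\varepsilon^2\|\eta_0\|^2.\qquad\blacksquare$$
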